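\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Fn}{\mathcal F_n}
\newcommand{\Fl}{\mathcal F_{n,\lambda}}
\newcommand{\B}{\mathcal B_R}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\U}{\mathcal U_L}
\newcommand{\rk}{\mathbf{rk}}

\title{A Short Proof of the Sample Complexity of Regularized\\
Sample Average Approximation Under Low-Rankness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the minimization of an expected cost over $p$-by-$p$
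positive semidefinite matrices when the minimizer has low rank. Liu, Hernandez,
and Lee bounded the excess risk of certain stationary points of a regularized
sample average approximation (RSAA), and deduced a sample complexity almost
linear in $p$. Their proof first bounds the rank of such a point by a peeling
argument. We show that no bound on the rank is needed. With one fixed Chernoff
parameter, the sampling error grows at most linearly in the rank, and the
penalty cancels it. The resulting proof uses a grid and a single union bound,
and it invokes no external concentration or covering result. It gives the
original theorem in full, with the original penalty parameter. It also removes
two terms from the error bound and weakens the sample size requirement.
\end{abstract}

\section{Introduction}

When the decision variable of a stochastic program is a $p$-by-$p$ matrix, the
classical theory of the sample average approximation (SAA) \cite{SDR} asks for
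on the order of $p^2$ scenarios. Liu, Hernandez, and Lee \cite{LHL} showed that
a concave penalty on the eigenvalues brings this number down to nearly $p$ if
the true solution has low rank. The purpose of this paper is to give a short and
self-contained proof of their main theorem.

The setting is the following. Let $\mathcal S_p$ be the cone of symmetric
positive semidefinite $p$-by-$p$ matrices, let $Z$ be a random vector with
values in $\mathcal W\subseteq\mathbb R^q$, and let
$f:\mathcal S_p\times\mathcal W\to\mathbb R$ be a measurable cost with finite
mean $\F(\X):=\E[f(\X,Z)]$. Fix a true solution
\[
\X^*\in\arg\min\{\F(\X):\X\in\mathcal S_p\}.
\]

\begin{assumption}\label{a:rank}
The matrix $\X^*$ has rank $s\ge1$, and $\sigma_{\max}(\X^*)\le R$ for some
$R\ge1$.
\end{assumption}

Given independent copies $Z_1,\dots,Z_n$ of $Z$, the SAA minimizes
$\Fn(\X):=\frac1n\sum_{i=1}^nf(\X,Z_i)$. The regularized SAA (RSAA) instead
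minimizes
\begin{equation}\label{rsaa}
\Fl(\X):=\Fn(\X)+\sum_{j=1}^pP_\lambda(\sigma_j(\X)),
\qquad P_\lambda(x):=\int_0^x\frac{[a\lambda-t]_+}{a}\,dt,
\end{equation}
where $P_\lambda$ is the minimax concave penalty (MCP) \cite{Zhang} with
parameters $a,\lambda>0$. The main theorem of \cite{LHL} bounds the excess risk
$\F(\X)-\F(\X^*)$ at points that satisfy the significant subspace second-order
necessary conditions (S$^3$ONC) for \eqref{rsaa}. It assumes neither convexity
nor restricted strong convexity.

That theorem extends results for sparse vectors \cite{LWYLY,LYL}, and its proof
adapts the argument of \cite{LYL}. The proof derives a uniform deviation bound
for each rank, excludes large ranks by peeling, solves a quadratic inequality
for the cutoff rank, and substitutes the cutoff into the deviation bound. We
know of no simpler proof in the literature. (Our comparisons and theorem numbers
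refer to the arXiv version of \cite{LHL}; we have not consulted the journal
version.) The more recent SAA bounds of Liu and Tong \cite{LT} avoid covering
arguments, but they concern convex problems and a different regularizer.

In contrast, our proof never estimates the rank of the solution. It rests on an
old principle, that a penalty which dominates the description length of a
candidate also pays for its sampling error. This is the complexity
regularization of Barron \cite{Barron} and Barron and Cover \cite{BC}, extended
to uncountable parameter sets for penalized likelihood in \cite{BHLL,CB}. Keeping
the Chernoff parameter fixed, so that complexity enters linearly, is familiar
from Catoni's PAC-Bayes bound; see \cite[Section 2.1]{Alquier}. Our contribution
is to observe that the penalty level of \cite{LHL} fits this principle, and to
carry out the resulting proof.

Section \ref{s:main} states the assumptions and results, Section
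\ref{s:overview} explains the argument, and Section \ref{s:concl} concludes. The
appendix contains the complete proofs.

\subsection{Notations}
For $\X\in\mathcal S_p$, we write $\sigma_j(\X)$ for the eigenvalues,
$\sigma_{\max}(\X)$ for the largest of them, and $\rk(\X)$ for the rank. Put
$\B:=\{\X\in\mathcal S_p:\sigma_{\max}(\X)\le R\}$ and $[x]_+:=\max\{x,0\}$. The
nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$. The
sub-exponential norm of a random variable is
$\|\xi\|_{\psi_1}:=\sup_{k=1,2,\dots}k^{-1}(\E|\xi|^k)^{1/k}$.

\section{Sample complexity of the RSAA under low-rankness}\label{s:main}

\subsection{Assumptions}
Besides Assumption \ref{a:rank}, we use the tail condition and the Lipschitz
condition of \cite{LHL}.

\begin{assumption}\label{a:tail}
There is $K\ge1$ such that $\|f(\X,Z)-\F(\X)\|_{\psi_1}\le K$ for every
$\X\in\B$.
\end{assumption}

\begin{assumption}\label{a:lip}
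There are constants $\C_\mu,K_C\ge1$ and a measurable function
$\C:\mathcal W\to\mathbb R$ such that $\E|\C(Z)|\le\C_\mu$,
$\|\C(Z)-\E\,\C(Z)\|_{\psi_1}\le K_C$, and, for almost every $z$,
\[
|f(\X,z)-f(\Y,z)|\le\C(z)\,\|\X-\Y\|_*
\qquad\text{for all }\X,\Y\in\mathcal S_p.
\]
\end{assumption}

\begin{remark}
These hypotheses follow from those of \cite{LHL} under each usual reading of the
norms.
\begin{enumerate}
\item A Lipschitz condition in the spectral or Frobenius norm implies Assumption
\ref{a:lip}, since the nuclear norm dominates both.
\item The Orlicz version of the $\psi_1$-norm dominates ours, since
$\E e^{|\xi|/t}\le2$ gives $\E|\xi|^k\le k!\,t^k\le(kt)^k$.
\item In \cite{LHL}, the derivatives of $f$ with respect to the eigenvalues are
also assumed to be Lipschitz with a constant $\U\ge1$. That assumption motivates
the definition below. Our proof does not use it, so $\U\ge1$ may be any number.
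\end{enumerate}
\end{remark}

\subsection{The second-order necessary conditions}

\begin{definition}[\cite{LHL}]\label{d:sonc}
A matrix $\X\in\mathcal S_p$ satisfies the S$^3$ONC for \eqref{rsaa} if
\begin{enumerate}
\item[(a)] it meets the first-order condition $\nabla\Fl(\X)=0$; and
\item[(b)] $\U+P_\lambda''(\sigma_j(\X))\ge0$ whenever
$\sigma_j(\X)\in(0,a\lambda)$.
\end{enumerate}
\end{definition}

Only part (b) will be used.

\subsection{Main results}
We take the parameters exactly as in \cite{LHL}. Let $\rho\ge0$ and
$a^{-1}=2\,\U$, and set
\[
\Delta:=\ln(n^{1/3}p)+\ln\big(18R(K_C+\C_\mu)\big),\qquad
\lambda:=\sqrt{\frac{8K(2p+1)^{2/3}s^{-\rho}\Delta}{c\,a\,n^{2/3}}}.
\]
In \cite{LHL}, $c\in(0,\frac12]$ is the absolute constant of a Bernstein
inequality; here any value in that range is allowed. We abbreviate
\[
\kappa:=\frac{a\lambda^2}{2}=\frac{4K(2p+1)^{2/3}s^{-\rho}\Delta}{c\,n^{2/3}},
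\qquad
\theta:=s^\rho\Big(\frac{2p+1}{n}\Big)^{1/3},
\qquad C_1:=648+\frac9c .
\]

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:rank}--\ref{a:lip} hold, and let $n\ge648\,s^{3\rho}p$.
With probability at least $1-2\exp(-n\theta^2)$, every $\X\in\B$ that satisfies
the S$^3$ONC obeys
\begin{equation}\label{main}
\F(\X)-\F(\X^*)\le\Fl(\X)-\Fl(\X^*)+s\kappa+50K\theta .
\end{equation}
\end{theorem}
\noindent\textit{Proof.} See Section \ref{p:main}.

\medskip
Substituting the values of $\kappa$ and $\theta$ gives the main theorem of
\cite{LHL}.

\begin{corollary}[{\cite[Theorem 3]{LHL}}]\label{c:lhl}
Let Assumptions \ref{a:rank}--\ref{a:lip} hold, and let $\Gamma\ge0$. Suppose
that, almost surely, $\X^{RSAA}\in\B$ satisfies the S$^3$ONC and
$\Fl(\X^{RSAA})\le\Fl(\X^*)+\Gamma$. If
\begin{equation}\label{size}
n>C_1s^{3\rho}\big[(\Gamma/K)^3+1\big]p+C_1sp\Delta,
\end{equation}
then, for any constant $\tilde c>0$,
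\begin{multline}\label{old}
\F(\X^{RSAA})-\F(\X^*)\le\sqrt{\frac{Ks^\rho p^{1/3}\Gamma}{n^{1/3}}}+\Gamma\\
+C_1K\left[\frac{s^{1-\rho}p^{2/3}\Delta}{n^{2/3}}
+\sqrt{\frac{sp\Delta}{n}}+\frac{s^\rho p^{1/3}}{n^{1/3}}\right]
\end{multline}
with probability at least
$1-2(p+1)\exp(-\tilde cn)-6\exp\big(-2c(2p+1)^{2/3}n^{1/3}\big)$.
\end{corollary}
\noindent\textit{Proof.} See Section \ref{p:lhl}.

\begin{remark}
Theorem \ref{t:main} is stronger than Corollary \ref{c:lhl} in three respects.
\begin{enumerate}
\item Both square-root terms of \eqref{old} are absent, as is the term
$2(p+1)\exp(-\tilde cn)$ in the probability.
\item The sample size requirement involves neither $\Gamma$ nor $sp\Delta$.
\item A single event serves all S$^3$ONC solutions in $\B$, so $\Gamma$ may
depend on the sample.
\end{enumerate}
\end{remark}

The two warm-start results \cite[Corollaries 6 and 8]{LHL}, which give the almost
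linear sample complexity, are contained in the cases $\rho=0$ and $\rho=\frac23$
of the next statement. Let $\X^{\ell_1}_\lambda$ minimize
$\Fn(\X)+\lambda\|\X\|_*$ over $\mathcal S_p$.

\begin{corollary}\label{c:warm}
Under the hypotheses of Theorem \ref{t:main}, let $0\le\rho\le\frac23$. With
probability at least $1-2\exp(-n\theta^2)$, every $\X\in\B$ that satisfies the
S$^3$ONC and $\Fl(\X)\le\Fl(\X^{\ell_1}_\lambda)$ obeys
\[
\F(\X)-\F(\X^*)\le C_1K\left[\frac{s^{1-\rho}p^{2/3}\Delta}{n^{2/3}}
+\frac{s^{1-\rho/2}p^{1/3}R\sqrt{\U\Delta}}{n^{1/3}}\right].
\]
\end{corollary}
\noindent\textit{Proof.} See Section \ref{p:warm}.

\section{Proof Overview and Techniques}\label{s:overview}

\subsection{General ideas}
A matrix of rank $r$ is described by $pr$ numbers, so such matrices have a net
whose log-cardinality is of order $pr\Delta$. If the Chernoff parameter is
optimized separately for each $r$, the leading term of the sampling error is
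$K\sqrt{pr\Delta/n}$, and one is led to ask how large $r$ can be. If instead the
parameter is fixed at the order of $\theta/K$ for all $r$, the error is of order
\[
K\theta+\frac{Kp\Delta}{n\theta}\cdot r .
\]
This is affine in $r$, and the chosen $\lambda$ makes its slope at most $\kappa$.
At an S$^3$ONC solution the penalty equals $\kappa r$. Hence the rank-dependent
part of the error is already included in the objective value $\Fl$.

\subsection{Proof roadmap}
\begin{description}
\item[Step 1. \textit{A grid.}] We write $\X=VV^\top$ and discretize the entries
of $V$. This replaces the three nets for the singular value decomposition that
\cite{LHL} takes from Cand\`es and Plan \cite{CP}.
\item[Step 2. \textit{One union bound.}] To each grid point $\Y$ we attach the
function $f(\X^*,\cdot)-f(\Y,\cdot)+\delta\,\C$, where $\delta$ is the mesh. It
is the usual upper bracket for a Lipschitz family \cite[Example 19.7]{vdV}. Its
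upper tail accounts at once for the randomness at $\Y$, at $\X^*$, and in the
Lipschitz constant.
\item[Step 3. \textit{Cancellation.}] The brackets carry the estimate to all of
$\B$. The thresholding rule of the MCP \cite{LYLY,LHL}, which we reprove in one
line, then identifies $\kappa\,\rk(\X)$ with the penalty.
\end{description}

\section{Conclusions}\label{s:concl}
The excess risk bound for the RSAA comes down to one comparison: the penalty for
a unit of rank exceeds the sampling error that this unit can add. Making that
comparison directly removes the rank estimate, the peeling argument, and the
algebra that follows them, and it yields a sharper bound with explicit constants.

\appendix
\section{Technical proofs}

\subsection{Proof of Theorem \ref{t:main}}\label{p:main}
Since $n\ge648\,s^{3\rho}p$, $2p+1\le3p$, and $c\le\frac12$, we have
\begin{equation}\label{par}
n^{-1/3}\le\theta\le\frac16,\qquad
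n\theta\kappa=\frac{4K(2p+1)\Delta}{c}\ge9Kp\Delta .
\end{equation}

\medskip\noindent\textbf{Step 1.}
Let $\delta:=\theta/(K_C+\C_\mu)$. By \eqref{par},
$5Rp^{3/2}/\delta\le5R(K_C+\C_\mu)p^{3/2}n^{1/3}\le e^{2\Delta}$. Thus Lemma
\ref{l:net} provides deterministic sets $\G_0,\dots,\G_p\subseteq\B$ with
$|\G_r|\le e^{2pr\Delta}$ such that each matrix of rank $r$ in $\B$ is within
nuclear distance $\delta$ of a point of $\G_r$.

\medskip\noindent\textbf{Step 2.}
For $\Y\in\G_r$, define
\[
g_\Y(z):=f(\X^*,z)-f(\Y,z)+\delta\,\C(z),\qquad
D(\Y):=\frac1n\sum_{i=1}^ng_\Y(Z_i)-\E\,g_\Y(Z).
\]
The triangle inequality gives
$\|g_\Y(Z)-\E\,g_\Y(Z)\|_{\psi_1}\le2K+\delta K_C\le3K$. Apply Markov's
inequality to $\exp\big(n\theta D(\Y)/(3K)\big)$. By independence, Lemma
\ref{l:mgf}, and \eqref{par},
\[
\mathbb P\big[D(\Y)>48K\theta+\kappa r\big]
\le\exp\Big(15n\theta^2-16n\theta^2-\frac{n\theta\kappa r}{3K}\Big)
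\le e^{-n\theta^2-3pr\Delta}.
\]
As $\Delta\ge\ln2$, these probabilities sum over all $r$ and $\Y\in\G_r$ to at
most $e^{-n\theta^2}\sum_{r\ge0}e^{-pr\Delta}\le2e^{-n\theta^2}$. So, with
probability at least $1-2e^{-n\theta^2}$, the inequality of Assumption
\ref{a:lip} holds at every $Z_i$ and
\begin{equation}\label{event}
D(\Y)\le48K\theta+\kappa r\qquad\text{for all $r$ and all $\Y\in\G_r$.}
\end{equation}

\medskip\noindent\textbf{Step 3.}
On this event, let $\X\in\B$ have rank $r$, and choose $\Y\in\G_r$ with
$\|\X-\Y\|_*\le\delta$. By Assumption \ref{a:lip},
\[
g_\Y(z)-2\delta\,\C(z)\le f(\X^*,z)-f(\X,z)\le g_\Y(z).
\]
Take expectations in the left inequality and sample averages in the right one.
Together with \eqref{event} and $\delta\,\C_\mu\le K\theta$, this gives
\begin{equation}\label{unif}
\big[\F(\X)-\F(\X^*)\big]-\big[\Fn(\X)-\Fn(\X^*)\big]
\le D(\Y)+2\delta\,\C_\mu\le\kappa r+50K\theta .
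\end{equation}
Now let $\X$ satisfy the S$^3$ONC. On $(0,a\lambda)$ we have
$\U+P_\lambda''=\U-a^{-1}<0$, so every nonzero eigenvalue of $\X$ is at least
$a\lambda$. Moreover, $P_\lambda(0)=0$, $P_\lambda\le\kappa$ everywhere, and
$P_\lambda=\kappa$ on $[a\lambda,\infty)$. Therefore
\[
\Fn(\X)+\kappa r=\Fl(\X),\qquad \Fn(\X^*)\ge\Fl(\X^*)-s\kappa .
\]
Inserting these two relations into \eqref{unif} proves \eqref{main}.\qed

\subsection{Proof of Corollary \ref{c:lhl}}\label{p:lhl}
Condition \eqref{size} implies $n\ge648\,s^{3\rho}p$. By Theorem \ref{t:main},
the excess risk is at most $\Gamma+s\kappa+50K\theta$ outside an event of
probability at most $2e^{-n\theta^2}$. Since $2p+1\le3p$,
\begin{equation}\label{subst}
s\kappa\le\frac{9K}{c}\cdot\frac{s^{1-\rho}p^{2/3}\Delta}{n^{2/3}},\qquad
50K\theta\le73K\cdot\frac{s^\rho p^{1/3}}{n^{1/3}},
\end{equation}
which gives \eqref{old}. The probability bound follows from
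$n\theta^2=s^{2\rho}(2p+1)^{2/3}n^{1/3}$ and $s^{2\rho}\ge1\ge2c$.\qed

\subsection{Proof of Corollary \ref{c:warm}}\label{p:warm}
As in \cite{LHL}, the inequalities $0\le P_\lambda(t)\le\lambda t$ and the
definition of $\X^{\ell_1}_\lambda$ give
\[
\Fl(\X^{\ell_1}_\lambda)
\le\Fn(\X^{\ell_1}_\lambda)+\lambda\|\X^{\ell_1}_\lambda\|_*
\le\Fn(\X^*)+\lambda\|\X^*\|_*\le\Fl(\X^*)+\lambda sR .
\]
So \eqref{main} bounds the excess risk by $\lambda sR+s\kappa+50K\theta$. Here
\[
\lambda sR\le6R\sqrt{K\U\Delta/c}\;s^{1-\rho/2}(p/n)^{1/3}.
\]
The claim follows from \eqref{subst}, because $s^\rho\le s^{1-\rho/2}$, the
numbers $K,R,\U,\Delta$ are at least $1$, and $73+6/\sqrt c\le C_1$.\qed

\subsection{Two elementary lemmata}

\begin{lemma}\label{l:net}
For $0<\delta\le1$ and $0\le r\le p$, there is a set $\G_r\subseteq\B$ of at most
$(5Rp^{3/2}/\delta)^{pr}$ matrices such that each $\X\in\B$ of rank $r$ satisfies
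$\|\X-\Y\|_*\le\delta$ for some $\Y\in\G_r$.
\end{lemma}
\begin{proof}
Take $\G_0=\{\mathbf 0\}$. For $r\ge1$, let
$\mathcal V:=\{V\in\mathbb R^{p\times r}:VV^\top\in\B\}$. The $i$th row of any
$V\in\mathcal V$ has squared length $(VV^\top)_{ii}\le R$. Hence
$\|V\|_F\le\sqrt{pR}$ and $\mathcal V\subseteq[-\sqrt R,\sqrt R]^{p\times r}$. Cut
this cube into $m^{pr}$ equal subcubes, where
$m:=\lceil4Rp^{3/2}/\delta\rceil\le5Rp^{3/2}/\delta$. Each has Frobenius diameter
at most $2p\sqrt R/m$. From each subcube that meets $\mathcal V$, pick one
$W\in\mathcal V$ and put $WW^\top$ in $\G_r$.

A matrix of rank $r$ in $\B$ equals $VV^\top$ for some $V\in\mathcal V$. Let $W$
be the point picked from a subcube containing $V$. We have
$VV^\top-WW^\top=(V-W)V^\top+W(V-W)^\top$, and
$\|AB^\top\|_*\le\|A\|_F\|B\|_F$ by the Cauchy--Schwarz inequality over columns.
Therefore
\[
\|VV^\top-WW^\top\|_*\le2\sqrt{pR}\cdot\frac{2p\sqrt R}{m}\le\delta .\qedhere
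\]
\end{proof}

The second lemma is standard; compare \cite[Lemma 5.15]{Vershynin}.

\begin{lemma}\label{l:mgf}
If $\E\xi=0$, $\|\xi\|_{\psi_1}\le1$, and $0\le\theta\le\frac16$, then
$\E e^{\theta\xi}\le e^{15\theta^2}$.
\end{lemma}
\begin{proof}
Since $\E|\xi|^k\le k^k\le e^kk!$ and $e\theta\le\frac12$, the exponential series
gives
\[
\E e^{\theta\xi}\le1+\sum_{k\ge2}(e\theta)^k\le1+2e^2\theta^2
\le e^{15\theta^2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alquier} P.~Alquier. User-friendly introduction to PAC-Bayes bounds.
\emph{Foundations and Trends in Machine Learning}, 17(2):174--303, 2024.

\bibitem{Barron} A.~R. Barron. Complexity regularization with application to
artificial neural networks. In \emph{Nonparametric Functional Estimation and
Related Topics}, pages 561--576. Kluwer, 1991.

\bibitem{BC} A.~R. Barron and T.~M. Cover. Minimum complexity density estimation.
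\emph{IEEE Transactions on Information Theory}, 37(4):1034--1054, 1991.

\bibitem{BHLL} A.~R. Barron, C.~Huang, J.~Q. Li, and X.~Luo. The MDL principle,
penalized likelihoods, and statistical risk. In \emph{Festschrift for Jorma
Rissanen}. Tampere University Press, 2008.

\bibitem{CP} E.~J. Cand\`es and Y.~Plan. Tight oracle inequalities for low-rank
matrix recovery from a minimal number of noisy random measurements. \emph{IEEE
Transactions on Information Theory}, 57(4):2342--2359, 2011.

\bibitem{CB} S.~Chatterjee and A.~R. Barron. Information theoretic validity of
penalized likelihood. arXiv:1401.6714, 2014.

\bibitem{LHL} H.~Liu, C.~Hernandez, and H.~Y. Lee. Regularized sample average
approximation for high-dimensional stochastic optimization under low-rankness.
arXiv:1904.03453, 2019. Journal version (Lee, Hernandez, and Liu): \emph{Journal
of Global Optimization}, 2023.

\bibitem{LT} H.~Liu and J.~Tong. Metric entropy-free sample complexity bounds for
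sample average approximation in convex stochastic programming.
arXiv:2401.00664, 2024.

\bibitem{LWYLY} H.~Liu, X.~Wang, T.~Yao, R.~Li, and Y.~Ye. Sample average
approximation with sparsity-inducing penalty for high-dimensional stochastic
programming. \emph{Mathematical Programming}, 178:69--108, 2019.

\bibitem{LYLY} H.~Liu, T.~Yao, R.~Li, and Y.~Ye. Folded concave penalized sparse
linear regression: sparsity, statistical performance, and algorithmic theory for
local solutions. \emph{Mathematical Programming}, 166:207--240, 2017.

\bibitem{LYL} H.~Liu, Y.~Ye, and H.~Y. Lee. High-dimensional learning under
approximate sparsity with applications to nonsmooth estimation and regularized
neural networks. \emph{Operations Research}, 70(6):3176--3197, 2022. First
version (Liu and Ye): arXiv:1903.00616, 2019.

\bibitem{SDR} A.~Shapiro, D.~Dentcheva, and A.~Ruszczy\'nski. \emph{Lectures on
Stochastic Programming: Modeling and Theory}. SIAM, 2009.

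\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge
University Press, 1998.

\bibitem{Vershynin} R.~Vershynin. Introduction to the non-asymptotic analysis of
random matrices. In \emph{Compressed Sensing: Theory and Applications}, pages
210--268. Cambridge University Press, 2012.

\bibitem{Zhang} C.-H. Zhang. Nearly unbiased variable selection under minimax
concave penalty. \emph{Annals of Statistics}, 38(2):894--942, 2010.

\end{thebibliography}
\end{document}
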